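\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{amsthm}
\usepackage{bm}
\usepackage{bbm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\W}{\mathsf W}
\newcommand{\WV}{\mathsf W^{(V)}}
\newcommand{\f}{\mathsf f}
\begin{document}

\title{A Short Derivation of the Power-Rate Function of V-Power Allocation for Spatially Coupled Sparse Regression Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We revisit V-power allocation, the policy of Guo, Liang, and Han for the base matrix of a spatially coupled sparse regression code over an additive white Gaussian noise channel. Their main theorem determines the power above which the policy, with suitably chosen margins, decodes at a given rate according to the asymptotic state evolution. We give a short, self-contained proof for every admissible coupling width and coupling length, and we correct two slips in the printed formula for odd lengths. The original proof rests on a perturbation analysis with derivative estimates and Lipschitz constants. Ours traps the allocation between the zero-margin allocation and a scalar multiple of it, so that one induction yields both the converse and the achievability, with explicit margins. We also show that, under the same state evolution, no symmetric allocation that is constant along the band of each column and non-increasing toward the middle column decodes below this power.
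\end{abstract}

\section{Introduction}
Sparse regression codes (SPARCs) were introduced by Joseph and Barron \cite{Joseph12} for the additive white Gaussian noise (AWGN) channel. They can be decoded efficiently by approximate message passing (AMP) \cite{Barbier17,Rush17}, whose progress is predicted by a deterministic recursion called state evolution (SE). Two devices let AMP decoding approach the channel capacity. The first is an unequal allocation of power to the sections of the message \cite{Rush17}. For instance, Greig and Venkataramanan \cite{Greig18} read off from the asymptotic SE how much power each group of sections needs once the earlier groups are decoded. The second is spatial coupling \cite{Barbier17,Hsieh18,Rush21}. In a spatially coupled SPARC (SC-SPARC), a band-diagonal base matrix sets the variances in the design matrix, and decoding advances from both ends of the message toward its center.

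Guo, Liang, and Han \cite{Guo23} combined the two devices for a base matrix of fixed size. Their V-power allocation (VPA) visits the columns from the middle outward. Each column receives the threshold power for being decoded after the columns outside it, plus a positive margin. Their main result \cite[Theorem~2]{Guo23} is a formula for the power-rate function (PRF) of VPA, which is the power above which the asymptotic SE predicts successful decoding. They deduce that VPA never needs more power than uniform power allocation (UPA).

The difficulty in that theorem is that the margins interact. Extra power on an inner column is extra interference for the outer columns, which then need more power themselves. The proof in \cite[Appendix~F]{Guo23}, the only one that we know of, controls this effect one coordinate at a time. It studies how a partial derivative of the decoding statistic varies in each argument, introduces a triangular array of Lipschitz constants, and builds the perturbation from several recursively defined sequences. The converse is a separate induction.

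We replace this analysis by a scaling argument: if the interfering powers grow by a factor of at most $\lambda\geq 1$, then the power that a column needs grows by a factor of at most $\lambda$. A single induction (Appendix~\ref{pf_step1}) then bounds the allocation from both sides for arbitrary positive margins, and the PRF follows when the margins may be tuned to the power budget. The whole proof occupies Appendices~\ref{pf_lemma}--\ref{pf_step2}. It takes no derivatives and invokes no outside result. Separately, we show that the PRF of VPA is the infimum of the powers at which symmetric, column-wise constant, V-shaped allocations decode, which contains the comparison with UPA. As in \cite{Guo23}, all decoding statements concern the asymptotic SE rather than finite blocklengths.

The pairing of monotonicity with scaling is borrowed from Yates's standard interference functions for uplink power control \cite{Yates95}; see also \cite{Feyz12}. Our contribution to the proof is to notice that it applies to VPA. The remaining ingredients, namely the rate limit, the lower bound on the allocation, and the decoding wave, are condensed versions of arguments in \cite{Guo23}. For uniform power, the wave argument appears in \cite{Hsieh18,Rush21}.

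\emph{Notations:} We write $[n]\triangleq\{1,\dots,n\}$, and $[a:b]$ for the set of integers $c$ with $a\leq c\leq b$. Empty sums are zero, and $\inf\emptyset=\infty$.

\section{Spatially coupled sparse regression codes}
\subsection{Encoder}
A message is a vector $\bm\beta\in\{0,1\}^{ML}$ with a single $1$ in each of its $L$ sections of length $M$. It is sent as $\mathsf A\bm\beta\in\mathbb R^n$, at rate $R=\frac{L\log M}{n}>0$ nats per channel use. The design matrix $\mathsf A$ is an $L_R\times L_C$ array of equally sized blocks. Its entries are independent, and those in block $(r,c)$ have law $\mathcal N(0,\W_{rc}/L)$, where $\W$ is a base matrix of the following kind \cite{Rush21,Guo23}.

\begin{definition}\label{def_base}
A \emph{coupling pair} consists of positive integers $\omega$ (the width) and $\Lambda\geq 2\omega-1$ (the length). Put $L_C\triangleq\Lambda$ and $L_R\triangleq\Lambda+\omega-1$. An $(\omega,\Lambda,P)$ \emph{base matrix} is a non-negative $L_R\times L_C$ matrix $\W$ whose entries have average $P$ and satisfy $\W_{rc}=0$ unless $r\in[c:c+\omega-1]$.
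\end{definition}

We denote the middle column by $\theta\triangleq\lceil\Lambda/2\rceil$ and the mirror image of column $c$ by $\bar c\triangleq\Lambda+1-c$.

\subsection{Decoder}
The channel adds i.i.d. Gaussian noise of variance $\sigma^2>0$, and the receiver runs AMP. We use the decoder only through its asymptotic ($M\to\infty$) SE \cite{Rush21}, \cite[(7)]{Guo23}. This recursion starts from $\psi_c^0=1$, $c\in[L_C]$, and reads
\begin{subequations}\label{SE}
\begin{align}
\phi_r^t&=\sigma^2+\frac1{L_C}\sum_{c=1}^{L_C}\W_{rc}\psi_c^t,\quad r\in[L_R],\label{phi}\\
\psi_c^{t+1}&=1-\mathbbm 1\left\{\sum_{r=1}^{L_R}\frac{\W_{rc}}{\phi_r^t}>K\right\},\quad c\in[L_C],\label{psi}
\end{align}
\end{subequations}
where
\begin{align}
K\triangleq 2RL_R.
\end{align}
The value $\psi_c^t=0$ signifies that the part of the message attached to column $c$ is decoded at iteration $t$.

\section{Power allocation and performance metrics}
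A base matrix \emph{decodes within $T$ iterations} if $\psi_c^T=0$ for all $c\in[L_C]$, and it \emph{decodes} if this holds for some $T$. Given $R$ and $P$, a \emph{power allocation policy} either returns an $(\omega,\Lambda,P)$ base matrix or declares failure. It \emph{succeeds at $(R,P)$} if it returns a base matrix that decodes.

\begin{definition}[\cite{Guo23}]
For a given coupling pair and noise variance, the PRF of a policy $\Pi$ is
\begin{align}\nonumber
P_\Pi(R)\triangleq\inf\{P^*\geq0\colon&\ \Pi\text{ succeeds at }(R,P)\\
&\ \text{for all }P>P^*\}.\label{PRF}
\end{align}
\end{definition}

The base matrices considered below have one power per column. A \emph{profile} is a sequence of positive numbers $\W_1,\dots,\W_\Lambda$ with $\W_c=\W_{\bar c}$ for all $c$. We identify it with the base matrix $\W$ that has $\W_{rc}=\W_c$ for $r\in[c:c+\omega-1]$, whose power is
\begin{align}\label{power}
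p(\W)\triangleq\frac{\omega}{L_RL_C}\sum_{c=1}^{\Lambda}\W_c.
\end{align}
This matrix is invariant under the reflection $(r,c)\mapsto(L_R+1-r,\bar c)$. Hence so is the recursion \eqref{SE}, and
\begin{align}\label{sym}
\psi_c^t=\psi_{\bar c}^t\quad\text{for all }c\text{ and }t.
\end{align}
A profile is \emph{V-shaped} if $\W_1\geq\dots\geq\W_\theta$. UPA returns the constant profile $\W_c=PL_R/\omega$, and we write $P_U(R)$ for its PRF.

\section{V-power allocation}
\subsection{VPA algorithm}
For a profile $\W$ and $t\in[\theta]$, let
\begin{align}\label{def_f}
\f_t(\W)\triangleq\sum_{r=t}^{t+\omega-1}\frac{\W_t}{\sigma^2+\frac1{L_C}\sum_{c=t}^{\min\{r,\bar t\}}\W_c}.
\end{align}
This is the sum in \eqref{psi} for column $t$ when the undecoded columns are exactly $[t:\bar t]$. We write $\f_t(x;\W)$ for its value when $\W_t=\W_{\bar t}$ is replaced by $x>0$. Apart from $x$, this value involves only the \emph{inner powers} $\W_{t+1},\dots,\W_\theta$.

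Algorithm~\ref{VPA} is the policy of \cite{Guo23}. As in the proof given there, the margins $\delta_t$ may be tuned to the budget. Thus VPA succeeds at $(R,P)$ if it does so for some positive margins, and $P_V(R)$ denotes the resulting PRF.\footnote{In \cite[Algorithm~1]{Guo23}, line~11 is printed as overwriting $\W_1$ with its share of the unused power. The proof and the example there add that share to $\W_1$, as we do.}

\begin{algorithm}
\caption{VPA \cite{Guo23}}\label{VPA}
\SetKwInOut{Input}{input}
\Input{$\omega,\Lambda,\sigma^2,R,P$, margins $\delta_1,\dots,\delta_\theta>0$}
\For{$t=\theta,\theta-1,\dots,1$}{
Find $x_t>0$ with $\f_t(x_t;\W)=K$; if there is none, declare failure and stop\;
Set $\W_t$ and $\W_{\bar t}$ to $x_t+\delta_t$\;
}
If $p(\W)>P$, declare failure and stop\;
Raise $\W_1=\W_\Lambda$ until $p(\W)=P$, and return $\W$\;
\end{algorithm}

Our analysis starts by multiplying the numerator and the denominator of each term of $\f_t(x;\W)$ by $L_C/x$:
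\begin{align}\label{key}
\f_t(x;\W)=\sum_{r=t}^{t+\omega-1}\frac{L_C}{m_{tr}+N_{tr}(\W)/x}.
\end{align}
Here $m_{tr}$ counts the occurrences of $x$ in the original denominator, and $N_{tr}$ collects the noise and the inner powers:
\begin{align}
m_{tr}&\triangleq1+\mathbbm 1\{t<\bar t\leq r\},\label{def_m}\\
N_{tr}(\W)&\triangleq L_C\sigma^2+\sum_{t<c<\bar t,\ c\leq r}\W_c.\label{def_N}
\end{align}
The powers therefore enter \eqref{key} only through the ratios $N_{tr}(\W)/x$, and $\f_t$ is strictly decreasing in each ratio.

Lemma~\ref{lemma} tells when the loop of Algorithm~\ref{VPA} can be carried out. Let
\begin{align}\label{Rmax}
R_{\max}\triangleq
\begin{cases}
\frac{L_C(\omega+2)}{4L_R},&\Lambda\text{ odd and }\omega\geq2,\\[2pt]
\frac{L_C(\omega+1)}{4L_R},&\text{otherwise}.
\end{cases}
\end{align}

\begin{lemma}\label{lemma}
For each $t\in[\theta]$ and any positive inner powers, $x\mapsto\f_t(x;\W)$ is an increasing bijection from $(0,\infty)$ onto an interval $(0,F_t)$ that does not depend on those powers. Moreover, $\min_{t\in[\theta]}F_t=2R_{\max}L_R$.
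\end{lemma}
\begin{proof}
Appendix~\ref{pf_lemma}.
\end{proof}

Consequently, for any non-negative margins, the loop finds all of its roots if and only if $R<R_{\max}$, and the roots are unique. For such rates, the loop with zero margins produces the unique profile $\WV$ that satisfies
\begin{align}\label{def_WV}
\f_t(\WV)=K\quad\text{for all }t\in[\theta].
\end{align}

\subsection{VPA performance}
The following is \cite[Theorem~2]{Guo23}, supplemented by an explicit condition on the margins.

\begin{theorem}\label{thm}
For every coupling pair $(\omega,\Lambda)$, noise variance $\sigma^2>0$, and rate $R>0$, the PRF of VPA with tunable margins is
\begin{align}\label{PV}
P_V(R)=
\begin{cases}
\frac{\omega}{L_RL_C}\sum_{c=1}^{\Lambda}\WV_c,&R<R_{\max},\\
\infty,&\text{otherwise}.
\end{cases}
\end{align}
More precisely, take any positive margins. If $R\geq R_{\max}$, VPA declares failure. If $R<R_{\max}$, it declares failure when $P\leq p(\WV)$, and it returns a base matrix that decodes within $\theta$ iterations when
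\begin{align}\label{enough}
P\geq\Bigg(1+\sum_{t=1}^{\theta}\frac{\delta_t}{\WV_t}\Bigg)p(\WV).
\end{align}
\end{theorem}
\begin{proof}
Lemma~\ref{lemma} settles the case $R\geq R_{\max}$. For $R<R_{\max}$, we proceed in two steps.

(i) The profile $\W$ at the end of the loop satisfies
\begin{align}\label{sandwich}
\WV_c<\W_c\leq\Bigg(1+\sum_{t=1}^{\theta}\frac{\delta_t}{\WV_t}\Bigg)\WV_c
\end{align}
for all $c\in[\Lambda]$ (Appendix~\ref{pf_step1}).

(ii) Any base matrix returned by VPA decodes within $\theta$ iterations (Appendix~\ref{pf_step2}).

Summing \eqref{sandwich} over $c$, we see that VPA declares failure when $P\leq p(\WV)$ and returns a base matrix when \eqref{enough} holds. That matrix decodes by (ii). Finally, if $P>p(\WV)$, the positive margins $\delta_t=\frac1\theta\big(P/p(\WV)-1\big)\WV_t$ satisfy \eqref{enough}. This proves \eqref{PV}.
\end{proof}

For even $\Lambda$, \eqref{PV} agrees with the formula printed in \cite[(23)]{Guo23}. For odd $\Lambda$, the printed formula needs two corrections, both incorporated above.
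\begin{itemize}
\item[a)] The middle term $\WV_\theta$ is printed without the factor $\frac{\omega}{L_RL_C}$ that \eqref{power} requires; see Section~\ref{Sec_ex}.
\item[b)] The rate limit $\frac{L_C(\omega+2)}{4L_R}$ is printed for every $\omega$. In the uncoupled case $\omega=1$, it equals $3/4$. But then $\f_t<L_C=L_R$, so \eqref{def_WV} has no solution for $R\geq1/2$.
\end{itemize}

\subsection{VPA versus UPA and other V-shaped allocations}
Nothing in this subsection is needed for Theorem~\ref{thm}. We first recall from \cite[Proposition~2]{Guo23} the property that gives VPA its name.

\begin{proposition}\label{prop_shape}
If $R<R_{\max}$, then $\WV$ is V-shaped.
\end{proposition}
\begin{proof}
Appendix~\ref{pf_shape}.
\end{proof}

The converse part of Theorem~\ref{thm} says that the algorithm gives up when the budget is too small. Proposition~\ref{prop_iff} shows that, for V-shaped profiles, the inequalities enforced by the algorithm are in fact necessary for decoding.

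\begin{proposition}\label{prop_iff}
A V-shaped profile $\W$ decodes if and only if $\f_t(\W)>K$ for all $t\in[\theta]$.
\end{proposition}
\begin{proof}
Appendix~\ref{pf_iff}.
\end{proof}

This leads to an extension of \cite[Proposition~3]{Guo23}.

\begin{proposition}\label{prop_opt}
For every coupling pair, $\sigma^2>0$, and $R>0$,
\begin{align}\label{opt}
P_V(R)=\inf_{\W}p(\W),
\end{align}
where $\W$ ranges over the V-shaped profiles that decode at rate $R$. In particular, $P_V(R)\leq P_U(R)$, so $P_V(R)$ is finite whenever $P_U(R)$ is.
\end{proposition}
\begin{proof}
Appendix~\ref{pf_opt}.
\end{proof}

\section{Numerical example}\label{Sec_ex}
Take the parameters $\omega=2$, $\Lambda=5$, $\sigma^2=1$, and $R=0.45$ of \cite[Section~VI]{Guo23}, so that $K=5.4$. The system \eqref{def_WV} reduces to one linear and two quadratic equations, which give
\begin{align*}
\WV_3\approx5.87,\quad\WV_2\approx8.71,\quad\WV_1\approx9.82.
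\end{align*}
Hence $P_V(R)\approx2.86$. With all margins equal to $0.01$, the right side of \eqref{enough} is below $2.88$. Theorem~\ref{thm} thus confirms the success at $P=3$ reported in \cite{Guo23}. Without correction a), the formula would give a value above $\WV_3>3$.

\section{Conclusion}
Under the asymptotic SE, the PRF of VPA with tunable margins follows from the two-sided bound \eqref{sandwich}. That bound holds because the decoding statistic of a column depends only on ratios of noise plus interference to signal power. The same threshold is optimal among V-shaped profiles. We make no optimality claim for allocations that are asymmetric, are not V-shaped, or vary along the band of a column.

\appendix
\subsection{Proof of Lemma~\ref{lemma}}\label{pf_lemma}
Since $N_{tr}(\W)>0$, the $r$-th term of \eqref{key} increases continuously and strictly from $0$ to $L_C/m_{tr}$ as $x$ runs over $(0,\infty)$. This gives the first claim with
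\begin{align}
F_t=L_C\left(\omega-k_t/2\right),
\end{align}
where $k_t$ is the number of terms with $m_{tr}=2$. By \eqref{def_m}, $k_t=\max\{\omega-(\bar t-t),0\}$ if $t<\bar t$, and $k_t=0$ if $t=\bar t$.

If $\omega=1$, every $k_t$ is zero. If $\omega\geq2$, then $\Lambda\geq3$, and the least positive value of $\bar t-t$ is $1$ for even $\Lambda$ and $2$ for odd $\Lambda$. The largest $k_t$ is then $\omega-1$ or $\omega-2$, respectively. In each case $\min_tF_t=2R_{\max}L_R$.

\subsection{Proof of Theorem~\ref{thm}: step (i)}\label{pf_step1}
Put $\lambda_t\triangleq1+\sum_{s=t}^{\theta}\delta_s/\WV_s$, so that $\lambda_1\geq\dots\geq\lambda_{\theta+1}=1$. By symmetry, \eqref{sandwich} follows once we show that
\begin{align}\label{ind}
\WV_t<\W_t\leq\lambda_t\WV_t,\quad t=\theta,\theta-1,\dots,1.
\end{align}
Assume \eqref{ind} for all indices above $t$, which is no assumption when $t=\theta$, and write $\lambda\triangleq\lambda_{t+1}$. Each inner power $\W_c$ lies between $\WV_c$ and $\lambda\WV_c$. Since $\lambda\geq1$, \eqref{def_N} gives
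\begin{align}
N_{tr}(\WV)\leq N_{tr}(\W)\leq\lambda N_{tr}(\WV)
\end{align}
for every $r$. Comparing the ratios in \eqref{key}, we get
\begin{align}
\f_t(\WV_t;\W)\leq\f_t(\WV)\leq\f_t(\lambda\WV_t;\W).
\end{align}
The middle term equals $K=\f_t(x_t;\W)$, so $\WV_t\leq x_t\leq\lambda\WV_t$ by Lemma~\ref{lemma}. Adding $\delta_t>0$ gives \eqref{ind}, because $\lambda\WV_t+\delta_t=\lambda_t\WV_t$.

\subsection{Proof of Theorem~\ref{thm}: step (ii)}\label{pf_step2}
At the end of the loop $\W_s>x_s$, so Lemma~\ref{lemma} gives
\begin{align}\label{strict}
\f_s(\W)>K\quad\text{for all }s\in[\theta].
\end{align}
Raising $\W_1=\W_\Lambda$ does not decrease $\f_1$ and leaves the other $\f_s$ unchanged. It therefore suffices to show that any profile satisfying \eqref{strict} decodes within $\theta$ iterations.

We claim that for $t=0,1,\dots,\theta$,
\begin{align}\label{wave}
\psi_s^t=\psi_{\bar s}^t=0\quad\text{for all }s\in[1:t].
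\end{align}
This is vacuous for $t=0$. Assume it for $t-1$, and let $s\in[t]$. Then $\psi_c^{t-1}=0$ for $c\notin[s:\bar s]$, while $\W_{rc}=0$ for $c>r$. Hence
\begin{align}
\phi_r^{t-1}\leq\sigma^2+\frac1{L_C}\sum_{c=s}^{\min\{r,\bar s\}}\W_c,
\end{align}
and so $\sum_r\W_{rs}/\phi_r^{t-1}\geq\f_s(\W)>K$. Now \eqref{psi} and \eqref{sym} yield \eqref{wave}. At $t=\theta$, \eqref{wave} covers every column. This completes the proof of Theorem~\ref{thm}.

\subsection{Proof of Proposition~\ref{prop_shape}}\label{pf_shape}
We follow \cite[Appendix~D]{Guo23}, with its three cases merged. Let $t<\theta$, and assume inductively that $x\triangleq\WV_{t+1}\geq\dots\geq\WV_\theta$. Let $\mathsf U$ be the profile $\WV$ with the powers of columns $t$ and $\bar t$ replaced by $x$.

Compare term $r$ of $\f_t(\mathsf U)$ with term $r+1$ of $\f_{t+1}(\mathsf U)$ in \eqref{def_f}. Both have numerator $x$. In the denominator, the range $[t:\min\{r,\bar t\}]$ becomes $[t+1:\min\{r+1,\bar t-1\}]$. It loses column $t$, of power $x$, and gains at most one column, of power at most $x$. The denominator therefore does not increase, and
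\begin{align}
\f_t(x;\WV)=\f_t(\mathsf U)\leq\f_{t+1}(\mathsf U)=K.
\end{align}
By Lemma~\ref{lemma} and \eqref{def_WV}, $x\leq\WV_t$.

\subsection{Proof of Proposition~\ref{prop_iff}}\label{pf_iff}
Appendix~\ref{pf_step2} proves the `if' direction. Conversely, let $\W$ be V-shaped with $\f_t(\W)\leq K$ for some $t\in[\theta]$. Put $J\triangleq[t:\bar t]$ and
\begin{align}
\Phi_r\triangleq\sigma^2+\frac1{L_C}\sum_{c\in J}\W_{rc},\qquad
g_c\triangleq\sum_{r=c}^{c+\omega-1}\frac{\W_c}{\Phi_r}.
\end{align}
Then $g_t=\f_t(\W)$, and $g_c=g_{\bar c}$ by reflection.

We claim that $g_c\leq g_t$ for $t<c\leq\theta$. A row that occurs in both sums contributes no more to $g_c$ than to $g_t$, since $\W_c\leq\W_t$. The remaining rows are $c+\omega-j$ in $g_c$ and $t+j-1$ in $g_t$, for $1\leq j\leq\min\{c-t,\omega\}$. Row $c+\omega-j$ meets the $j$ columns $[c-j+1:c]\subseteq J$, each of power at least $\W_c$. Row $t+j-1$ meets at most $j$ columns of $J$, each of power at most $\W_t$. Therefore
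\begin{align}\nonumber
\frac{\W_c}{\Phi_{c+\omega-j}}&\leq\frac1{\sigma^2/\W_c+j/L_C}\\
&\leq\frac1{\sigma^2/\W_t+j/L_C}\leq\frac{\W_t}{\Phi_{t+j-1}},
\end{align}
which proves the claim.

It follows that $g_c\leq K$ for all $c\in J$. If $\psi^i$ equals $1$ on $J$, then $\phi_r^i\geq\Phi_r$ for all $r$, so $\psi^{i+1}$ equals $1$ on $J$ by \eqref{psi}. Since this holds at $i=0$, no column of $J$ is ever decoded.

\subsection{Proof of Proposition~\ref{prop_opt}}\label{pf_opt}
Let $\W$ be a V-shaped profile that decodes. We realize it as an output of VPA, as is done for UPA in \cite[Appendix~I]{Guo23}. By Proposition~\ref{prop_iff} and Lemma~\ref{lemma}, each equation $\f_t(x;\W)=K$ has a root $x_t<\W_t$. With margins $\delta_t=\W_t-x_t$ and budget $P=p(\W)$, Algorithm~\ref{VPA} returns $\W$. Theorem~\ref{thm} then forces $R<R_{\max}$ and $p(\W)>P_V(R)$. In particular, both sides of \eqref{opt} are infinite when $R\geq R_{\max}$.

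Now let $R<R_{\max}$ and $\lambda>1$. Since $\sigma^2>0$, we have $N_{tr}(\lambda\WV)<\lambda N_{tr}(\WV)$, so \eqref{key} gives $\f_t(\lambda\WV)>K$ for all $t$. By Propositions~\ref{prop_shape} and~\ref{prop_iff}, $\lambda\WV$ is a V-shaped profile that decodes. Its power is $\lambda P_V(R)$, and letting $\lambda\downarrow1$ proves \eqref{opt}.

Finally, constant profiles are V-shaped. Hence UPA can succeed only at powers above $P_V(R)$, and $P_V(R)\leq P_U(R)$.

\end{document}
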